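# A Short Error Analysis of Gradient Learning for Multidividing Ontology Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main error bound of Gao and Zhu for gradient learning in the multidividing setting. All iterates are compared with one vector, the regularized minimizer at the final time. The bound then follows from one induction and one application of the scalar bounded differences inequality. We also derive the learning rate for the gradient directly. Both published statements need corrections, and three examples show why.

## 1. Introduction and Motivations

An ontology is a graph whose vertices stand for concepts. In ontology learning, each vertex is encoded by a vector, and concepts are compared through a real score. In the multidividing setting, the sample is split into $k$ classes, and only pairs from different classes are used. Gao and Zhu [1] studied a descent scheme that learns the gradient of the score function from such pairs. Their main theorem [1, Theorem 12] bounds the distance from the $t$th iterate to the regularized population minimizer. A learning rate [1, Theorem 13] is built on the same analysis.

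Mukherjee and Zhou [2] introduced kernel gradient learning. Dong and Zhou [3] analyzed its descent version, and [1] adapts their argument. Guo [4] replaced the penalty by early stopping, and Ye and Xie [5] used a sparsity penalty. For other schemes with decreasing regularization, Tarrès and Yao [6] summed the drift along the path of minimizers, and Attouch et al. [7] used an energy centered at the moving minimizer.

The proof in [1] introduces a noise-free iteration and expands both iterations into operator products. It compares them by a double telescoping sum and two Hilbert space Bernstein estimates, one of them for Hilbert–Schmidt operators. The convergence of the noise-free iteration is then imported from [3].

We need none of these steps. We fix the final time $t$ and compare every iterate with the minimizer for $\lambda_t$. The error at step $i$ stays below a linear function of $i$ (Lemma 2), and that function depends on the sample through a single centered average (Lemma 3). These two lemmas prove the main theorem, with explicit constants.

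Several ingredients are borrowed. Concentrating the residual at the population minimizer is the method of Smale and Zhou [8] and of [2] for noniterative regularization. Comparing a recursion with an explicit majorant is classical (see Chung [9]). The variance count in Lemma 3 is Hoeffding's [10]. Our contribution is the fixed comparison point combined with the linear majorant, which we have not seen used for this problem.

The two theorems of [1] are false as printed, so we prove corrected statements.

(i) The proof of [1, Theorem 12] treats every descent step as a contraction, which its hypotheses do not ensure. We add no hypothesis, and obtain the published bound times an explicit factor $Q$. This factor equals $1$ whenever that contraction holds. Example 7 shows that it cannot be dropped in general.

(ii) We obtain the exponent of [1, Theorem 13] in the $L^2$ norm weighted by the squared density, and hence in $L^2_{\rho_V}$ when the density is bounded below. Exponentially small values of $\delta$ are excluded. Examples 8 and 9 show that neither qualification can be dropped.

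Section 2 presents the model and Section 3 the algorithm. Section 4 contains the proofs and Section 5 the examples.

## 2. The Gradient Model in Multidividing Setting

Let $V\subset\mathbb R^n$ be compact with diameter $D$, and let $Z=V\times\mathbb R$. Let $K$ be a Mercer kernel on $V$, with $K_v=K(v,\cdot)$ and $\kappa=\sup_v\sqrt{K(v,v)}$. The inner product and norm of the $n$-fold reproducing kernel Hilbert space $\mathcal H_K^n$ are written without subscripts.

For $1\le a\le k$, where $k\ge2$, class $a$ consists of $m_a$ points $z_i^a$ with law $\rho_a$ on $Z$. All points are independent, and $|y|\le M$ almost surely. This includes the case $\rho_1=\dots=\rho_k=\rho$ of [1, Lemmas 6–8]. Put

$$P=\sum_{a<b}m_am_b,\qquad N=\Big(\sum_{a=1}^k\frac1{m_a}\Big)^{-1}.$$

Thus $N$ is the quantity $m_\Pi/\sum_i m_\Pi^i$ of [1]. For a function $\xi$ on $Z\times Z$, the pair average and its expectation are

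$$\widehat E\xi=\frac1P\sum_{a<b}\sum_{i=1}^{m_a}\sum_{j=1}^{m_b}\xi(z_i^a,z_j^b),\qquad 
\overline E\xi=\sum_{a<b}\frac{m_am_b}{P}\iint\xi\,d\rho_a\,d\rho_b. \tag{1}$$

For $z=(v,y)$, $z'=(v',y')$ and a bandwidth $s>0$, write

$$w=s^{-n-2}e^{-|v'-v|^2/2s^2},\qquad \phi=(v'-v)K_v\in\mathcal H_K^n .$$

Then $\langle f,\phi\rangle=f(v)\cdot(v'-v)$ and $\|\phi\|\le\kappa|v'-v|$. Define

$$\begin{aligned}
L_{\mathbf z}f&=\widehat E[w\langle f,\phi\rangle\phi],& f_{\mathbf z,s}&=\widehat E[w(y'-y)\phi],\\
Lf&=\overline E[w\langle f,\phi\rangle\phi],& f_{\rho,s}&=\overline E[w(y'-y)\phi].
\end{aligned}$$

Both operators are self-adjoint and positive semidefinite. Since $x^2e^{-x^2/2}\le1$,

$$\|L_{\mathbf z}\|\le\kappa^2\,\widehat E[w|v'-v|^2]\le\kappa^2s^{-n}. \tag{2}$$

The minimizer $f_\lambda^*$ of $\overline E[w(y-y'+\langle f,\phi\rangle)^2]+\lambda\|f\|^2$ satisfies

$$(L+\lambda I)f_\lambda^*=f_{\rho,s},\qquad \|f_\lambda^*\|\le\|f_{\rho,s}\|/\lambda. \tag{3}$$

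## 3. Description of the Algorithm

**Algorithm 1** (multidividing gradient descent [1]). Let $0<\gamma,\alpha<1$ and $\lambda_1,\eta_1>0$ with $\lambda_1\eta_1\le1$. Set $\lambda_i=\lambda_1i^{-\gamma}$ and $\eta_i=\eta_1i^{-\alpha}$. Starting from $f_1^{\mathbf z}=0$, compute

$$f_{i+1}^{\mathbf z}=f_i^{\mathbf z}-\eta_i\big((L_{\mathbf z}+\lambda_iI)f_i^{\mathbf z}-f_{\mathbf z,s}\big). \tag{4}$$

These definitions repair some misprints in [1].

- The schedule in [1, (53)] is incomplete. Ours is the one used in [1, Theorem 13 and (62)].
- The factor $v'-v$ is missing from [1, (7)], although it appears in [1, (10), (14)–(16)]. We also use the usual Gaussian weight and the squared loss of [1, (6)].
- The weights $m_am_b/P$ are omitted in [1, (8), (22), (55)]. For $k=2$ this changes nothing. For $k>2$ they are needed to make the population quantities the means of the empirical ones.

The inequality used in [1, (43), (48)] is

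$$\|I-\eta_i(L_{\mathbf z}+\lambda_iI)\|\le1-\eta_i\lambda_i. \tag{5}$$

Positivity does not imply it: (5) holds for all $i$ exactly when $\eta_1(\|L_{\mathbf z}\|+2\lambda_1)\le2$. To cover all step sizes, put

$$Q(x)=\prod_{i\ge1}\Big(1+2\big[\eta_i(x+2\lambda_i)-2\big]_+\Big),\qquad x\ge0.$$

Only finitely many factors differ from $1$, because $\eta_i\to0$. The function $Q$ is nondecreasing, and $Q(\|L_{\mathbf z}\|)=1$ when (5) holds for all $i$.

## 4. Theoretical Analysis

Apart from elementary Hilbert space facts, we use only McDiarmid's inequality [11]. It states that if $F$ is a real function of independent variables, and changing the $j$th variable changes $F$ by at most $c_j$, then

$$\mathbb P\{F\ge\mathbb EF+x\}\le\exp\Big(-2x^2\Big/\sum_jc_j^2\Big),\qquad x>0.$$

### 4.1. Preliminary Results

**Lemma 2.** *Fix $t\in\mathbb N$ and $u\in\mathcal H_K^n$, and let $\zeta=f_{\mathbf z,s}-(L_{\mathbf z}+\lambda_tI)u$. Then*

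$$\|f_t^{\mathbf z}-u\|\le Q(\|L_{\mathbf z}\|)\Big(\frac{\|\zeta\|}{\lambda_t}+\frac{\|u\|}{t\eta_t\lambda_t}\Big).$$

*Proof.* For $1\le i\le t$, put $e_i=f_i^{\mathbf z}-u$, $\mu_i=\eta_i\lambda_i\le1$ and

$$B_i=\frac{\|\zeta\|}{\lambda_t}+\Big(1-\frac it+\frac1{t\mu_t}\Big)\|u\| .$$

Then $\|e_1\|=\|u\|\le B_1$. For $i<t$, (4) gives

$$e_{i+1}=\big(I-\eta_i(L_{\mathbf z}+\lambda_iI)\big)e_i+\mu_i\Big(\frac{\zeta}{\lambda_i}-\Big(1-\frac{\lambda_t}{\lambda_i}\Big)u\Big). \tag{6}$$

Since $i/t\le\lambda_t/\lambda_i\le1$ and $\mu_i\ge\mu_t$, the last term has norm at most $\mu_iB_i-\|u\|/t$. If (5) holds and $\|e_i\|\le B_i$, then

$$\|e_{i+1}\|\le(1-\mu_i)B_i+\mu_iB_i-\|u\|/t=B_{i+1}.$$

So $\|e_t\|\le B_t$, which is the claim under (5).

In general, the operator in (6) has spectrum in $[1-\mu_i-\eta_i\|L_{\mathbf z}\|,\,1-\mu_i]$. Its norm is thus at most $1-\mu_i+\varepsilon_i$, where $\varepsilon_i=[\eta_i(\|L_{\mathbf z}\|+2\lambda_i)-2]_+$. Also $B_i=B_{i+1}+\|u\|/t\le2B_{i+1}$. Hence $\|e_i\|\le cB_i$ with $c\ge1$ implies

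$$\|e_{i+1}\|\le c(B_{i+1}+\varepsilon_iB_i)\le c(1+2\varepsilon_i)B_{i+1},$$

and the same induction applies. □

**Lemma 3.** *Let $\xi$ be a measurable map from $Z\times Z$ to a separable Hilbert space, with $\|\xi\|\le B$ whenever $|y|,|y'|\le M$. For $0<\delta<1$, with confidence $1-\delta$,*

$$\|\widehat E\xi-\overline E\xi\|\le\frac B{\sqrt N}\Big(1+\sqrt{2\log(1/\delta)}\Big)\le\frac B{\sqrt N}\log\frac8\delta .$$

*Proof.* Let $F=\|\widehat E\xi-\overline E\xi\|$. By symmetry, a point of class $a$ lies in at most $P/m_a$ of the $P$ pairs in (1).

Center each summand and expand $\mathbb EF^2$. Two disjoint pairs contribute zero, by independence. At most $\sum_am_a(P/m_a)^2=P^2/N$ terms remain, each at most $B^2/P^2$. Thus $\mathbb EF\le B/\sqrt N$.

Changing a point of class $a$ changes $F$ by at most $2B/m_a$. McDiarmid's inequality with $\sum_jc_j^2=4B^2/N$ gives the first bound. The second follows from $\sqrt{2x}\le x+1/2$. □

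The rest of this subsection is needed only for the learning rate. Suppose that all classes have the same law $\rho$, with marginal $\rho_V$ and regression function $f_\rho(v)=\int y\,d\rho(y\mid v)$. Let $d(v)=\operatorname{dist}(v,\mathbb R^n\setminus V)$. The hypotheses of [1, Theorem 13] are that $\rho_V$ has a density $p$ and that, for some $0<\tau\le2/3$ and $c_\rho>0$,

$$\begin{gathered}
\rho_V\{d\le r\}\le c_\rho^2r^{4\tau}\quad(r>0),\qquad K\in C^3,\qquad \nabla f_\rho\in\mathcal H_K^n,\\
p(v)\le c_\rho,\qquad |p(v)-p(v')|\le c_\rho|v-v'|^\tau\quad(v,v'\in V).
\end{gathered} \tag{7}$$

We read the exponent "$4s$" in [1, (56)] as $4\tau$. As usual, smoothness on a compact set refers to a neighborhood: $K$ has a $C^3$ extension and $f_\rho$ has a $C^1$ extension. Write

$$\|h\|_{p}^2=\int_V|h|^2p\,dv,\qquad \|h\|_{p^2}^2=\int_V|h|^2p^2\,dv .$$

The first is the norm of $(L^2_{\rho_V})^n$.

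**Lemma 4.** *Assume (7) and $s^\tau\le c_0\lambda$. There is a constant $C$, independent of $s$ and $\lambda$, such that*

$$\|f_\lambda^*\|\le C,\qquad \|f_\lambda^*-\nabla f_\rho\|_{p^2}\le C\lambda^{1/2},\qquad \|f_\lambda^*-\nabla f_\rho\|_p\le C\lambda^{1/4}.$$

*Proof.* Let $g=\nabla f_\rho$. The quantity $\|K_v-K_{v'}\|_K^2$ is a mixed second difference of $K$, so it is $O(|v-v'|^2)$. Hence $g$ is Lipschitz on $V$. So is $f_\rho$, being $C^1$ near a compact set.

Put $\omega(v,r)=r^\tau+\mathbf 1_{\{d(v)\le r\}}$. By (7) and $\min\{1,x\}\le x^{1/4}$,

$$\int\omega(v,r)\,d\rho_V(v)\le Cr^\tau .$$

Extend $p$ by zero. For $v\in V$ and $r=|v'-v|$,

$$\begin{aligned}
|p(v')-p(v)|&\le C\omega(v,r)&&(v'\in\mathbb R^n),\\
|f_\rho(v')-f_\rho(v)-g(v)\cdot(v'-v)|&\le Cr\,\omega(v,r)&&(v'\in V).
\end{aligned}$$

Indeed, if $d(v)>r$, the segment from $v$ to $v'$ lies in $V$, where $p$ and $g$ are $\tau$-Hölder. Otherwise $\omega\ge1$, and it suffices that $p$ and $g$ are bounded and $f_\rho$ is Lipschitz.

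Substituting $v'=v+sx$ now gives

$$\|f_{\rho,s}-Lg\|\le C\iint e^{-|x|^2/2}|x|^2\omega(v,s|x|)\,d\rho_V(v)\,dx\le Cs^\tau, \tag{8}$$

and, for every $h\in\mathcal H_K^n$,

$$\begin{aligned}
\langle Lh,h\rangle&=\iint e^{-|x|^2/2}(h(v)\cdot x)^2p(v+sx)\,d\rho_V(v)\,dx\\
&\ge(2\pi)^{n/2}\|h\|_{p^2}^2-Cs^\tau\|h\|^2 .
\end{aligned} \tag{9}$$

Take $h=f_\lambda^*-g$. By (3) and (8), the vector $(L+\lambda I)h=f_{\rho,s}-Lg-\lambda g$ has norm at most $C\lambda$. Hence $\|h\|\le C$ and $\langle Lh,h\rangle\le C\lambda$, and (9) gives $\|h\|_{p^2}^2\le C\lambda$. Finally, by the Cauchy–Schwarz inequality,

$$\|h\|_p^2\le\|h\|_{p^2}\Big(\int_V|h|^2dv\Big)^{1/2}\le C\lambda^{1/2}.\qquad□$$

### 4.2. Main Results

The first result is [1, Theorem 12], with the effect of the step size made explicit. The condition $2\gamma+\alpha<1$ imposed there is not needed for the inequality.

**Theorem 5.** *Let $f_t^{\mathbf z}$ be given by Algorithm 1, and put*

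$$\widetilde C=\max\Big\{\frac{2M\kappa D}{\lambda_1},\ \frac{\kappa^2D^2}{\lambda_1^2},\ \frac1{\eta_1\lambda_1^2}\Big\}.$$

*For any $t\in\mathbb N$, $s>0$ and $0<\delta<1$, with confidence $1-\delta$,*

$$\|f_t^{\mathbf z}-f_{\lambda_t}^*\|\le\widetilde C\,Q(\|L_{\mathbf z}\|)\Big\{\frac{t^{2\gamma}}{\sqrt N\,s^{n+2}}\log\frac8\delta+t^{2\gamma+\alpha-1}\Big\}\big(1+\|f_{\rho,s}\|\big). \tag{10}$$

*The factor $Q(\|L_{\mathbf z}\|)$ may be replaced by a constant independent of $m_1,\dots,m_k,t,s,\delta$ in each of the following cases:*

*(i) by $1$, if (5) holds for all $i$;*

*(ii) by $Q(\kappa^2s_0^{-n})$, if $s\ge s_0$ for a fixed $s_0>0$;*

*(iii) by $2Q(\Lambda)$ with $\Lambda=\kappa^2(c_\rho n(2\pi)^{n/2}+3)$, if the class marginals have densities bounded by $c_\rho$ and $\delta\ge2\exp(-Ns^{2n})$.*

*Proof.* Take $u=f_{\lambda_t}^*$ and $\xi=w(y'-y-\langle u,\phi\rangle)\phi$. Then $\widehat E\xi=f_{\mathbf z,s}-L_{\mathbf z}u$, and $\overline E\xi=\lambda_tu$ by (3). So the vector $\zeta$ of Lemma 2 is $\widehat E\xi-\overline E\xi$. Since $\|\xi\|\le\kappa D(2M+\kappa D\|u\|)s^{-n-2}$, Lemmas 2 and 3 give, with confidence $1-\delta$,

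$$\|f_t^{\mathbf z}-u\|\le Q(\|L_{\mathbf z}\|)\Big\{\frac{\kappa D(2M+\kappa D\|u\|)}{\lambda_t\sqrt N\,s^{n+2}}\log\frac8\delta+\frac{\|u\|}{t\eta_t\lambda_t}\Big\}. \tag{11}$$

Inserting $\|u\|\le\|f_{\rho,s}\|/\lambda_t$ proves (10).

Cases (i) and (ii) follow from the definition of $Q$ and (2). In case (iii), the scalar $w|v'-v|^2$ is bounded by $s^{-n}$ and has mean at most $c_\rho n(2\pi)^{n/2}$. Since $Ns^{2n}\ge\log(2/\delta)\ge\log2$, Lemma 3 and (2) give $\|L_{\mathbf z}\|\le\Lambda$ with confidence $1-\delta/2$. Apply (11) with $\delta/2$, and use $\log(16/\delta)\le2\log(8/\delta)$. □

The second result is the corrected form of [1, Theorem 13]. The parameters and the exponent $\theta$ are the published ones.

**Theorem 6.** *Let all classes have law $\rho$, and assume (7). Let $0<\gamma<2/5$ and $0<\beta<1/(4+(2n+4)\gamma/\tau)$. Take*

$$\lambda_i=i^{-\gamma},\qquad\eta_i=i^{5\gamma/2-1},\qquad s=(\kappa c_\rho)^{2/\tau}N^{-\beta\gamma/\tau},\qquad N^\beta\le t\le2N^\beta,$$

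*and put*

$$\theta=\min\Big\{\frac12-2\beta-\frac{(n+2)\beta\gamma}\tau,\ \frac{\beta\gamma}2\Big\}.$$

*For $2\exp(-Ns^{2n})\le\delta<1$, with confidence $1-\delta$,*

$$\|f_t^{\mathbf z}-\nabla f_\rho\|_{p^2}\le CN^{-\theta}\log\frac4\delta,\qquad
\|f_t^{\mathbf z}-\nabla f_\rho\|_{p}\le CN^{-\min\{\theta,\beta\gamma/4\}}\log\frac4\delta. \tag{12}$$

*If $\inf_Vp>0$, then also*

$$\|f_t^{\mathbf z}-\nabla f_\rho\|_p\le CN^{-\theta}\log\frac4\delta. \tag{13}$$

*The constant $C$ is independent of $m_1,\dots,m_k,t,\delta$.*

*Proof.* We have $s^\tau\le2^\gamma(\kappa c_\rho)^2\lambda_t$, so Lemma 4 applies and $\|f_{\lambda_t}^*\|\le C$. Using (11) as in case (iii),

$$\|f_t^{\mathbf z}-f_{\lambda_t}^*\|\le C\Big(\frac{t^\gamma}{\sqrt N\,s^{n+2}}+t^{-3\gamma/2}\Big)\log\frac4\delta\le CN^{-\theta}\log\frac4\delta. \tag{14}$$

Both weighted norms are at most $C\|\cdot\|$, and $\lambda_t\le N^{-\beta\gamma}$. Lemma 4 and the triangle inequality give (12). If $\inf_Vp>0$, the two weighted norms are equivalent, which gives (13). □

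Here $Ns^{2n}$ is a constant times a positive power of $N$, so only exponentially small $\delta$ are excluded. An $L^2_{\rho_V}$ rate of order $\lambda^{1/4}$ also appears for the sparse algorithm in [5, Theorem 1].

## 5. Examples

Throughout, $k=2$ and $m_1=m_2=m$, and both classes have the same law.

### 5.1. Unstable Steps

Let $K\equiv1$, let $v$ be uniform on the unit segment $V$ of the first coordinate axis, and let $y$ be the first coordinate of $v$. The iterates are constant functions whose other coordinates vanish, so we treat them as real numbers. With $\sigma=\widehat E[w|v'-v|^2]$, (4) becomes

$$f_{i+1}^{\mathbf z}-1=\big(1-\eta_i(\sigma+\lambda_i)\big)(f_i^{\mathbf z}-1)-\eta_i\lambda_i .$$

If $\eta_t\sigma\ge4$, then $|f_{i+1}^{\mathbf z}-1|\ge3|f_i^{\mathbf z}-1|-1$ for $i<t$. Therefore

$$|f_t^{\mathbf z}-1|\ge2^{t-1}. \tag{15}$$

**Example 7** (the factor $Q$ cannot be dropped). Take $n=2$, $s=1/t$ and any parameters allowed in [1, Theorem 12]. Then $0\le f_{\lambda_t}^*\le1$ and

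$$\|f_{\rho,s}\|=\mathbb E\sigma=s^{-1}\int_{\mathbb R}x^2e^{-x^2/2}(1-s|x|)_+\,dx\asymp t .$$

Take $t$ large, and then $m$ large. Since $\alpha<1$, Lemma 3 shows that (15) holds with probability at least $3/4$. For $\delta=1/2$, the right side of (10) with a constant in place of $Q$ is $O(t)$. Thus the printed theorem, whose constant is independent of $s$, fails.

**Example 8** (arbitrarily small $\delta$ cannot be allowed). Take $n=1$, $\tau=\gamma=1/4$ and $c_\rho=2$ in Theorem 6. Then (7) holds, $p\equiv1$ and $s\asymp1/t$.

For large $m$, with probability $s^{2m}$ the first class lies in $[0,s]$ and the second in $[2s,3s]$. On this event $\sigma\ge c/s$, so $\eta_t\sigma\ge c't^{5/8}\ge4$ and (15) holds. For $\delta=s^{2m}/2$, however, $\log(4/\delta)=O(m\log m)$ is polynomial in $t$. So (12) and (13) fail for this $\delta$.

### 5.2. A Vanishing Density

**Example 9** (the exponent $\beta\gamma/4$ cannot be increased). Let $V=[0,1]$ and $p(v)=c_qv^q(1-v)^q$, where $q>7$ is an integer and $c_q$ normalizes $p$. Choose a smooth $\psi\ne0$ supported in $(1,3/2)$, and set

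$$\psi_j(v)=4^{-j}\psi(2^jv),\qquad K(v,v')=\sum_{j\ge1}\psi_j(v)\psi_j(v'),\qquad g=\sum_{j\ge1}2^{-j}\psi_j .$$

The series for $K$ converges in $C^3$. The $\psi_j$ have disjoint supports and form an orthonormal basis of $\mathcal H_K$, in which $L$ is diagonal. With $y=f_\rho(v)=\int_0^vg$, conditions (7) hold for large $c_\rho$.

Use the parameters of Theorem 6, with $\beta$ so small that $\theta=\beta\gamma/2$. Put $\lambda=\lambda_t$, and choose $r=2^{-j}$ with $r^{2q}\le\lambda<(2r)^{2q}$. For large $N$ we have $s\le r$. Since $f_\rho$ is Lipschitz,

$$|\langle f_\lambda^*,\psi_j\rangle|\le\frac{|\langle f_{\rho,s},\psi_j\rangle|}\lambda
\le\frac C\lambda\iint|\psi_j(v)|\,p(v)\,p(v+sx)\,x^2e^{-x^2/2}\,dx\,dv\le\frac{Cr^{2q+3}}\lambda\le Cr^3 .$$

On the other hand, $\langle g,\psi_j\rangle=r$. So for large $N$,

$$\|f_\lambda^*-g\|_p^2\ge\frac{r^2}4\int\psi_j^2\,p\,dv\ge cr^{q+7}\ge c'\lambda^{(q+7)/(2q)}.$$

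Since $(q+7)/(4q)<1/2$, the error in (14) is of smaller order than $\|f_\lambda^*-g\|_p$. Hence, with probability at least $3/4$,

$$\|f_t^{\mathbf z}-\nabla f_\rho\|_p\ge cN^{-\beta\gamma(q+7)/(4q)} .$$

Thus (13), which [1] asserts without a lower bound on $p$, fails here for $\delta=1/2$. As $q$ is arbitrary, no exponent larger than $\beta\gamma/4$ holds under (7) alone.

## 6. Conclusions

Comparing every iterate with the final regularized minimizer reduces the main theorem of [1] to a linear majorant and the concentration of one average. No auxiliary iteration, operator concentration or drift estimate is required. The same inequality, together with a Gaussian change of variables, gives the learning rate. The examples show that the published statements need the corrections made here.
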